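Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp Radius Growth Thresholds for Nonmonotone and Classical Filter Trust Region Methods

Starting from the method of Jin (2013), we determine the worst-case number of iterations of three filter trust region methods for equality constrained optimization when the iterates are not assumed bounded. The objective is bounded below, first derivatives are bounded and Lipschitz, the Jacobian has uniformly full rank, and the model Hessians are bounded. Let the radius at iteration $k$ be allowed to grow like $k^a$. For Jin's method (counted up to $\epsilon$-feasibility) and a safeguarded version (counted up to an $\epsilon$-KKT point), the worst case is polynomial in $1/\epsilon$ if and only if $a<1$. For the classical filter with the same steps and a restoration phase, it is polynomial if and only if $a<1/2$. Under geometric growth, which Jin's radius rule permits, the first two counts are towers of exponentials and the third is an iterated tower. We find their heights asymptotically. The lower bounds need only three variables and one constraint, with a coercive objective, exact Hessians, and no rejected step.

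## 1. Introduction

This paper concerns the equality constrained problem

$$
(P)\qquad \min f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}
$$

with twice continuously differentiable $f:R^n\to R$ and $c:R^n\to R^m$.

Filter methods [1–3] accept a step if it improves either the objective or the constraint violation $h$. Su and Pu [4] replaced the filter by a window of recent iterates. Jin [5] gave the violation a window of its own, of length $M$, which advances only at $h$-type iterations. Funnel methods [6, 7] keep a single bound on the violation. All these methods let an $h$-type step raise $f$ by any amount. Their analyses usually control this by assuming that the iterates stay in a compact set, as does the complexity analysis of a trust funnel method in [8].

For other methods, bounds of order $\epsilon^{-2}$ are known without an upper bound on $f$; see [9] for merit function SQP and [10] for a method that never evaluates $f$. Sharp lower bounds are known for unconstrained methods [11] and for trust regions with growing model Hessians [12]. We ask how far the theory of [5] extends in the same direction. The answer depends on how fast the radius may grow. Under assumptions (A$_1$)–(A$_4$) of Section 4, which impose uniform smoothness and regularity but no compactness, we prove the following.

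- (i) *Jin's method has threshold $1$.* With radii up to order $k^a$, the worst-case number of iterations before $h\le\epsilon$ is $\epsilon^{-1/(1-a)+o(1)}$ for $a<1$, and it is superpolynomial for $a\ge1$. Under geometric growth it is a tower of twos of height $(M+o(1))\log_{1/\beta}(1/\epsilon)$, where $\beta$ is the filter constant.
- (ii) *The same law holds for KKT points after a repair.* The convergence theorem of [5] is false as stated (Example 4). A safeguarded version with restoration satisfies (i) for $\epsilon$-KKT points, with $\epsilon^4$ in place of $\epsilon$.
- (iii) *The classical filter has threshold $1/2$.* With the steps, violation measure, and switching condition of [5], its worst case is $\epsilon^{-8/(1-2a)+o(1)}$ for $a<1/2$, and it is superpolynomial for $a\ge1/2$. Linear growth already gives a tower, and geometric growth gives an iterated tower.
- (iv) *The threshold $1$ is best possible* among all tests that accept two basic kinds of filter step (Corollary 13).

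The mechanism is as follows. An $h$-type step can raise $f$ by about the current radius. Undoing the rise can take proportionally many iterations, during which the radius keeps growing. A window records the point where such a step lands, so every rise uses up one entry. The classical filter records the point of departure, so one level of violation can be used many times.

We borrow two ideas. Building a function around a prescribed run follows Cartis, Gould, and Toint [11]. Counting by iterating a growth bound comes from the theory of controlled bad sequences [13, 14], and our maps (8) are analogues of the offset functions in [14, Section 6].

Section 2 defines the steps and the three acceptance tests. Section 3 states the algorithm, and Section 4 proves the upper and lower bounds. The last section evaluates a bound for the parameters used in [5].

## 2. Preliminary and Acceptance Tests

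Norms are Euclidean. We write $h(x)=\|c(x)\|^2$, $g=\nabla f$, and $A=\nabla c\in R^{n\times m}$, and a subscript $k$ denotes evaluation at $x_k$. The columns of $W_k$ form an orthonormal basis of the null space of $A_k^T$, and $\hat g_k=W_k^Tg_k$. The parameters are fixed, with $0<\gamma<\beta<1$, $0<\rho<1$, $0<\eta\le1$, $\xi_0>0$, $0<\gamma_0<\gamma_1<1<\gamma_2$, $0<\Delta_{\min}\le1$, and an integer $M\ge1$.

*2.1. The Composite Step.* Let $q_k(d)=g_k^Td+\frac12d^TH_kd$ with $H_k$ symmetric. The normal step $d_k^n$ is the least-norm minimizer of $\|c_k+A_k^Td\|$ subject to $\|d\|\le\Delta_k$. The tangential step $d_k^t$ minimizes $q_k(d_k^n+d)$ subject to $A_k^Td=0$ and $\|d\|\le\Delta_k$. Put $d_k=d_k^n+d_k^t$ and

$$
\mathrm{pred}_k^f=-q_k(d_k),\qquad \mathrm{pred}_k^c=h_k-\|c_k+A_k^Td_k\|^2 .
$$

The switching condition of [5] is

$$
\mathrm{pred}_k^f\ge\eta\,\mathrm{pred}_k^c. \tag{2}
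$$

**Lemma 1.** *If $\|H_k\|\le v$ and $\tilde g=W_k^T(g_k+H_kd_k^n)$, then*

$$
q_k(d_k^n)-q_k(d_k)\ge\tfrac12\|\tilde g\|\min\{\Delta_k,\|\tilde g\|/v\}.
$$

*Proof.* This is the Cauchy decrease estimate of Powell [15], applied in the null space of $A_k^T$. □

*2.2. The Test of Jin (Test J).* Let $\bar f_k$ be the larger of $f_k$ and a convex combination of the last $\min\{k+1,M\}$ objective values. We only use

$$
f_k\le\bar f_k\le\max\{f_j:\ \max\{0,k-M+1\}\le j\le k\}. \tag{3}
$$

A list starts with $\theta_0=h_0$. Let $\Theta$ be the maximum of its last $M$ entries, or of all entries if there are fewer. The trial point $x=x_k+d_k$ is accepted if

$$
h(x)\le\beta\Theta\quad\text{or}\quad f(x)\le\bar f_k-\gamma h(x), \tag{4}
$$

and, whenever (2) holds, also

$$
\bar f_k-f(x)\ge\rho\min\{\mathrm{pred}_k^f,\ \mathrm{pred}_k^c+\xi_0\}. \tag{5}
$$

The iteration is *$h$-type* if the accepted point satisfies the first inequality of (4). In that case $h_{k+1}$ is appended to the list.

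*2.3. The Safeguarded Test (Test S).* We add to Test J a funnel condition in the spirit of [6, 7]. Start with $\theta_0=1$. Besides the conditions of Test J, require $h(x)\le\Theta$ if (2) holds and $h(x)\le\beta\Theta$ if it fails. The iteration is $h$-type if (2) fails for the accepted step or if restoration is used. In that case $\max\{h_{k+1},\beta h_k\}$ is appended.

*2.4. The Classical Filter (Test F).* This test follows the logic of [2]. The filter $\mathcal F$ is initially empty. The trial point is accepted if

$$
h(x)\le1,\quad\text{and}\quad h(x)\le\beta h_j\ \text{ or }\ f(x)\le f_j-\gamma h(x)\quad\forall (h_j,f_j)\in\mathcal F\cup\{(h_k,f_k)\}, \tag{6}
$$

and, whenever (2) holds, also

$$
f_k-f(x)\ge\rho\,\mathrm{pred}_k^f. \tag{7}
$$

The iteration is $h$-type if (2) fails for the accepted step or if restoration is used. In that case $(h_k,f_k)$ is added to $\mathcal F$. For Test F we set $M=1$ and $\bar f_k=f_k$.

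In all three tests, the remaining iterations are called *$f$-type*.

*2.5. Radius Envelopes.* An *envelope* is a sequence with $R(0)=1$ and $R(k)\le R(k+1)\le\gamma_2R(k)$. It has *order* $a\ge0$ if $R(k)/(k+1)^a$ stays between two positive constants. For $Q\ge2$ define

$$
\Psi_Q(k)=k+\lceil QR(k)\rceil,\qquad \Lambda_Q(k)=\Psi_Q^{[\lceil QR(k)\rceil]}(k), \tag{8}
$$

where $[p]$ denotes $p$-fold composition. Both maps are increasing and exceed their argument.

The tower and the iterated tower are defined by

$$
T(0)=V(0)=1,\qquad T(j+1)=2^{T(j)},\qquad V(j+1)=T(V(j)).
$$

We put $\log^*z=\min\{j:T(j)\ge z\}$ and $\log^{**}z=\min\{j:V(j)\ge z\}$.

## 3. Description of the Algorithm

The constant $v\ge2$ below is the one in the assumptions of Section 4.

*Algorithm 2.*

*Step 0.* Choose a test and $x_0$. Set $\Delta_0=1$ and $k=0$.

*Step 1.* Stop if $\|\hat g_k\|+h_k=0$. Otherwise choose $H_k$.

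*Step 2.* Compute $d_k$. For Tests S and F, if $c_k+A_k^Td_k\ne0$, use restoration: choose $x_{k+1}$ within distance $v$ of $x_k$, satisfying $h_{k+1}\le\beta\Theta$ (Test S) or (6) (Test F), and go to Step 5.

*Step 3.* If $x_k+d_k$ is accepted, set $x_{k+1}=x_k+d_k$ and go to Step 5.

*Step 4.* Multiply $\Delta_k$ by a factor in $[\gamma_0,\gamma_1]$ and go to Step 2.

*Step 5.* Update the list or the filter if the iteration is $h$-type. Choose $\Delta_{k+1}\in[\Delta_k,\gamma_2\Delta_k]$, and raise it to $\Delta_{\min}$ if it is smaller. Increase $k$ by one and go to Step 1.

*Remark 3.* With Test J this is the algorithm of [5]. We read "$h$-type" as the proof of [5, Lemma 11] requires; see inequality (49) there. Our upper bound for Test J depends on this reading. The lower bound and the next example also hold if the list is extended at every iteration. We do not claim that the inner loop of Test J always ends, and we count completed iterations only.

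*Example 4.* Let $f(t,u)=-t-2u$, $c(t,u)=u+2t^2-t^3$, $H_k=I$, and $\Delta_k=1$, and start Test J at $(0,0)$.

At $(0,0)$ the step is $(1,0)$, with $\mathrm{pred}^f=1/2$. The trial point has $f=-1$ and $h=1$, so (4) and (5) hold.

At $(1,0)$ we have $A=(1,1)^T$, $d^n=(-\frac12,-\frac12)$, $d^t=(-\frac12,\frac12)$, and $\mathrm{pred}^f=-3/2$. Thus (2) fails, and the feasible point $(0,0)$ is accepted.

The iterates therefore alternate between two points that are not KKT points, although all assumptions of [5, Theorem 13] hold. This is why only feasibility is measured for Test J. Two-point cycles in other SQP methods were given by Chamberlain [16].

## 4. Worst-Case Complexity of Algorithm

Fix $v\ge2$ and an envelope $R$. We make the following assumptions.

(A$_1$) On $R^n$, both $g$ and $A$ are bounded by $v$ and Lipschitz continuous with constant $v$. Moreover $\|H_k\|\le v$.

(A$_2$) $f(x_0)-f_{\rm low}\le v$, where $f_{\rm low}=\inf f$, and $h(x_0)\le1$.

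(A$_3$) For all $x$, the matrix $A(x)$ has full column rank, with singular values at least $1/v$.

(A$_4$) Every radius used at iteration $k$ is at most $R(k)$.

For $R(k)=\gamma_2^k$, assumption (A$_4$) is automatic.

Restoration is always possible. Tests S and F keep $h_k\le1$, and the solution of $\dot x=-A(A^TA)^{-1}c_k$ starting at $x_k$ reaches a feasible point at time $1$, within distance $v$.

Since $\|x_{k+1}-x_k\|\le vR(k)$, every iteration satisfies

$$
f_{k+1}\le f_k+v^2R(k). \tag{9}
$$

For Test J put $r_k=h_k$ and $E=\epsilon^{-1}$. For Tests S and F put $r_k=\|\hat g_k\|+h_k$ and $E=\epsilon^{-4}$. Let

$$
K=M\log_{1/\beta}E .
$$

Define $N(\epsilon)$ as the supremum of all $N$ such that some run satisfying (A$_1$)–(A$_4$) has $r_0,\dots,r_N>\epsilon$. Unless stated otherwise, constants may depend on $v$, $R$, and the parameters, but not on $\epsilon$, $Q$, or the dimensions.

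**Lemma 5.** *For Tests S and F there is $\kappa_0>0$ with the following property. Let $0<\epsilon\le1$, $\delta=\kappa_0\epsilon^4$, and $r_0,\dots,r_k>\epsilon$. Then iteration $k$ is completed. If it is $h$-type, then $h_k\ge\delta$. If it is $f$-type, then*

$$
f_{k+1}\le\bar f_k-\rho\eta\delta. \tag{10}
$$

*Proof.* Set $\delta=(2v\mu^2\epsilon^2/\beta)^2$, where $\mu>0$ is a sufficiently small constant. In particular $\delta\le\min\{\epsilon/2,\xi_0\}$ and $\mu\le\Delta_{\min}$. We use induction on $k$. By the induction hypothesis, $\Theta\ge\beta\delta$ in Test S, and all entries of $\mathcal F$ have $h_j\ge\delta$ in Test F.

*Case 1* ($h_k\ge\delta$). The inner loop ends, because a small enough radius triggers restoration. An $f$-type step has $\mathrm{pred}_k^c=h_k\ge\delta$ and $\mathrm{pred}_k^f\ge\eta\delta$. Hence (5) or (7) gives (10).

*Case 2* ($h_k<\delta$). Now $\|\hat g_k\|\ge\epsilon/2$. The least-norm solution of $c_k+A_k^Td=0$ has norm at most $v\sqrt\delta=O(\mu^2\epsilon^2)$. So no radius $\Delta_k\ge\gamma_0\mu\epsilon$ triggers restoration. For these radii, $|q_k(d_k^n)|=O(\mu^2\epsilon^2)$ and $\|\tilde g\|\ge\epsilon/4$. Lemma 1 gives

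$$
\mathrm{pred}_k^f\ge\tfrac18\gamma_0\mu\epsilon^2-O(\mu^2\epsilon^2)\ge\tfrac1{16}\gamma_0\mu\epsilon^2\ge\delta/\rho, \tag{11}
$$

so (2) holds.

If in addition $\Delta_k\le\mu\epsilon$, then $\|d_k\|\le2\mu\epsilon$. By (A$_1$) and (11), the trial point satisfies

$$
h(x)\le(2v\mu^2\epsilon^2)^2=\beta^2\delta,\qquad
f_k-f(x)\ge\mathrm{pred}_k^f-4v\mu^2\epsilon^2\ge\rho\,\mathrm{pred}_k^f\ge\gamma h(x).
$$

The first estimate handles $\Theta$ and the entries of $\mathcal F$. The second handles the current pair, (5), and (7). Hence the point is accepted.

The inner loop starts with a radius of at least $\mu\epsilon$, and each reduction factor is at least $\gamma_0$. It therefore ends with $\Delta_k\ge\gamma_0\mu\epsilon$. The iteration is $f$-type, and (10) follows from (11) and $\xi_0\ge\delta$. □

**Lemma 6.** *For Tests J and S and small $\epsilon$, we have $N(\epsilon)\le\Psi_Q^{[p]}(0)$ with $p\le K+O(1)$ and $Q=O(KE)$.*

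*Proof.* Let $r_0,\dots,r_N>\epsilon$, and consider the iterations $0,\dots,N-1$.

Every appended value is at most $\beta\Theta$. For Test S this uses $h_k\le\Theta$, which both types of iteration preserve. Induction gives $\theta_i\le\beta^{\lceil i/M\rceil}$. On the other hand, appended values exceed $\epsilon$ in Test J and are at least $\beta\delta$ in Test S. So the number of $h$-type iterations is at most an integer $\hat K=K+O(1)$.

An $f$-type iteration satisfies $f_{k+1}\le\bar f_k-\sigma$, where $\sigma=\gamma\epsilon$ for Test J and $\sigma=\rho\eta\delta$ for Test S. Hence $\Gamma_k=\max_{j\le k}f_j-f_{\rm low}$ increases only at $h$-type iterations, and (9) gives

$$
\Gamma_k\le(\hat K+1)v^2R(k).
$$

Cut the iterations into *blocks* after each $h$-type iteration. There are at most $\hat K+1$ blocks. Suppose that a block starts at $k$ with $i$ iterations of $f$-type. Induction with (3) gives

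$$
0\le f_{k+i}-f_{\rm low}\le\Gamma_k-\sigma\lceil i/M\rceil .
$$

So the block has length at most $1+M\Gamma_k/\sigma\le QR(k)$, where $Q=2+M(\hat K+1)v^2/\sigma$. The index following the block is thus at most $\Psi_Q(k)$, and $N\le\Psi_Q^{[\hat K+1]}(0)$. □

**Lemma 7.** *For Test F and small $\epsilon$, we have $N(\epsilon)\le\Lambda_Q^{[p]}(0)$ with $p\le K+O(1)$ and $Q=O(K^2E)$.*

*Proof.* Let $r_0,\dots,r_N>\epsilon$. Give an $h$-type iteration $k<N$ the *level* $j$ if $\beta^{j+1}<h_k\le\beta^j$. By Lemma 5, at most $\hat K=K+O(1)$ levels occur. If $k<k'$ have the same level, then $h_{k'}>\beta h_k$, so (6) forces

$$
f_{k'}\le f_k-\gamma\delta. \tag{12}
$$

Let $k_1<\dots<k_P$ be the $h$-type iterations that are first at their level. Then $P\le\hat K$. Put $k_0=0$ and $k_{P+1}=N$. We claim that, for $0\le i\le P$,

$$
f_k-f_{\rm low}\le iv^2R(k_i)\qquad\text{for $h$-type }k<k_{i+1}, \tag{13}
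$$

$$
f_k-f_{\rm low}\le(i+1)v^2R(k)\qquad\text{for all }k\le k_{i+1}. \tag{14}
$$

For $i=0$, (13) is vacuous, and (14) holds because $f$-type iterations decrease $f$.

Let $i\ge1$. An $h$-type iteration $k<k_{i+1}$ shares its level with some $k_j\le k$, where $j\le i$. By (12), $f_k\le f_{k_j}$. So (14) for $i-1$ gives (13).

It remains to prove (14) for $k_i<k\le k_{i+1}$. Let $k'$ be the last $h$-type iteration before $k$. Then $f_k\le f_{k'+1}\le f_{k'}+v^2R(k)$, and (13) finishes the induction.

By (12) and (13), the number of $h$-type iterations before $k_{i+1}$ is at most

$$
\hat K\left(1+\frac{\hat Kv^2R(k_i)}{\gamma\delta}\right).
$$

By (10) and (14), a string of $f$-type iterations starting at $k$ has length at most $(\hat K+1)v^2R(k)/(\rho\eta\delta)$.

Take $Q=C\hat K^2/\delta$ with $C$ large. The iterations $k_i,\dots,k_{i+1}-1$ then split into at most $QR(k_i)$ blocks, and a block starting at $k$ has length at most $QR(k)$. Hence $k_{i+1}\le\Lambda_Q(k_i)$, and $N\le\Lambda_Q^{[\hat K+1]}(0)$. □

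We turn to lower bounds. For $Q\ge2$, a *schedule* is a sequence of pairs $(h_k,f_k)$ with $0<h_k\le1/Q$, $f_0=0$, $f_k\ge0$, and $f_k\to\infty$, in which every index $k$ is of one of two kinds:

- a *descent*, for which $f_{k+1}=f_k-1/Q$;
- a *jump*, for which $h_{k+1}=\beta h_k$ and $0\le f_{k+1}-f_k\le3R(k)$.

**Lemma 8.** *There is an absolute constant $v_0$ with the following property. For every envelope, every $Q\ge2$, and every schedule, there are $C^\infty$ functions $f,c:R^3\to R$, with $f$ coercive, and points $x_k$ such that:*

*(a) (A$_1$)–(A$_3$) hold with $v=v_0$ and $H_k=\nabla^2f(x_k)$, and $\nabla^2c(x_k)=0$;*

*(b) $f(x_k)=f_k$, $h(x_k)=h_k$, and $\|\hat g_k\|\ge\frac12h_k^{1/4}$;*

*(c) for $\Delta_k=R(k)$, we have $d_k=x_{k+1}-x_k$, $c_k+A_k^Td_k=0$, and $\|d_k^t\|=\Delta_k$;*

*(d) $\mathrm{pred}_k^f=1/Q$ at descents and $\mathrm{pred}_k^f<0$ at jumps.*

*Proof.* Put

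$$
c_k=\sqrt{h_k},\qquad e_k=\tfrac12\sqrt{c_k},\qquad \tau_k=\sqrt{R(k)^2-e_k^2}\ge\tfrac34R(k).
$$

Define $x_k=(t_k,s_k,u_k)$ by $x_0=0$ and $x_{k+1}=x_k+(\tau_k,-e_k,-c_k)$. Let $\alpha_k=\frac78c_k+1/Q$ at descents and $\alpha_k=\frac12c_k$ at jumps. Then $0<\alpha_k\le2$.

Fix the following $C^\infty$ functions of one variable:

- $\nu$ is nondecreasing, equal to $0$ on $(-\infty,\frac14]$ and to $1$ on $[\frac34,\infty)$;
- $\zeta$ equals $1$ on $[-\frac18,\frac18]$ and vanishes outside $[-\frac14,\frac14]$;
- $\omega_0(z)=0$ for $z\ge-1$ and $\omega_0(z)=|z|$ for $z\le-2$;
- $\omega_1(z)=z^2/2$ and $\omega_2(z)=-z$ on $[-2,2]$, and both equal $|z|$ for $|z|\ge3$.

To a sequence $(y_k)$ associate the locally finite sum

$$
y_0+\sum_{k\ge0}(y_{k+1}-y_k)\,\nu\!\left(\frac{t-t_k}{\tau_k}\right).
$$

It equals $y_k$ for $|t-t_k|\le\frac18$, and it lies between $y_k$ and $y_{k+1}$ on $[t_k,t_{k+1}]$. If $|y_{k+1}-y_k|\le6\tau_k$ for all $k$, each derivative of positive order is bounded by a constant depending only on that order.

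Let $\phi$, $\psi$, and $\chi$ be associated with $y_k=f_k+\frac78c_k$, $y_k=s_{k+1}$, and $y_k=u_{k+1}$, respectively. All three sequences satisfy the increment bound. Define $c(t,s,u)=u-\chi(t)$ and

$$
\begin{aligned}
f(t,s,u)={}&\phi(t)+\omega_0(t)+\omega_1(s-\psi(t))+\omega_2(u-\chi(t))\\
&+\sum_{k\ge0}\alpha_k\,\zeta(t-t_k)\left(\frac{(t-t_k)^2}{\tau_k^2}-\frac{2(t-t_k)}{\tau_k}\right).
\end{aligned}
$$

The terms of the last sum have disjoint supports and are uniformly bounded, as are their derivatives of each order. Hence the first and second derivatives of $f$ and $c$ have absolute bounds, and $f$ has an absolute lower bound. Also $\partial c/\partial u=1$, which gives (A$_3$). Since $f_k\to\infty$, the variable $t$ is bounded on each sublevel set of $f$, and then so are $s$ and $u$. Thus $f$ is coercive.

Near $x_k$ the function $c$ is affine. Using $e_k^2/2=c_k/8$, we find $f(x_k)=f_k$, $c(x_k)=c_k$, and

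$$
A_k=(0,0,1)^T,\qquad g_k=(-2\alpha_k/\tau_k,\ e_k,\ -1)^T,\qquad H_k=\mathrm{diag}(2\alpha_k/\tau_k^2,\ 1,\ 0).
$$

This proves (a) and (b).

The normal step is $(0,0,-c_k)$. The tangential model is strictly convex, and its minimizer $(\tau_k,-e_k,0)$ has norm $R(k)$. This proves (c). Finally,

$$
\mathrm{pred}_k^f=\alpha_k+e_k^2/2-c_k=\alpha_k-\tfrac78c_k,
$$

which gives (d). □

On these problems a jump violates (2). A descent satisfies (2), (5), and (7), as well as

$$
f_{k+1}\le f_k-\gamma h_{k+1}. \tag{15}
$$

The radii $\Delta_k=R(k)$ obey Step 5 as long as no step is rejected.

**Lemma 9.** *For each $Q\ge2$ there is a schedule all of whose steps are accepted by Tests J and S, and for which $h_k\ge\beta^{\lceil p/M\rceil}/Q$ whenever $k\le\Psi_Q^{[p]}(0)$.*

*Proof.* Put $\vartheta_p=\beta^{\lfloor p/M\rfloor}/Q$. Block $p\ge0$ starts at $k=\Psi_Q^{[p]}(0)$ with the pair $(\vartheta_p,p)$. Let $L=\lceil QR(k)\rceil\ge2$.

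The block begins with a jump to

$$
\bigl(\beta\vartheta_p,\ p+1+(L-1)/Q\bigr).
$$

The rise is at most $2R(k)$. Then $L-1$ descents follow, all landing at violation $\vartheta_{p+1}$. The block ends at index $\Psi_Q(k)$ with the pair $(\vartheta_{p+1},p+1)$. Since $f_k\ge p$ throughout block $p$, this defines a schedule.

Consider Test J. Suppose that the list at the start of block $p$ is $\theta_i=\beta^{\lceil i/M\rceil}/Q$ for $0\le i\le p$, which is true for $p=0$. Then $\Theta=\vartheta_p$. The jump is accepted and appends $\beta\vartheta_p=\beta^{\lceil(p+1)/M\rceil}/Q$, after which $\Theta=\vartheta_{p+1}$. The descents are accepted by (15). They land at $\Theta>\beta\Theta$, so they leave the list unchanged. This completes the induction.

Test S appends the same values at jumps and none at descents. Its list differs only in having a larger $\theta_0$, so its additional conditions hold too.

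The smallest violation up to the start of block $p$ is $\beta^{\lceil p/M\rceil}/Q$. □

**Lemma 10.** *For each $Q\ge2$ there is a schedule all of whose steps are accepted by Test F, and for which $h_k\ge\beta^{p+1}/Q$ whenever $k\le\Lambda_Q^{[p]}(0)$.*

*Proof.* Put $\ell_j=\beta^j/Q$. Stage $j\ge0$ starts at an index $k_j$ with the pair $(\ell_j,j)$, where $k_0=0$. Let $D=\lceil QR(k_j)\rceil$. The stage opens with a jump to $(\ell_{j+1},\,j+1+D/Q)$, a rise of at most $3R(k_j)$. Then $D$ rounds follow.

A round that starts at index $k$ with the pair $(\ell_{j+1},\varphi)$ has three parts, where $L=\lceil QR(k)\rceil$:

1. a jump to $(\ell_{j+2},\,\varphi+(L-1)/Q)$;
2. $L-1$ descents at violation $\ell_{j+2}$;
3. one descent to $(\ell_{j+1},\,\varphi-1/Q)$.

The round ends at index $\Psi_Q(k)+1$. After $D$ rounds the pair is $(\ell_{j+1},j+1)$, and $k_{j+1}\ge\Lambda_Q(k_j)$. Since $f_k\ge j$ in stage $j$, this defines a schedule. Moreover $h_k\ge\ell_{p+1}$ for $k\le k_p$, and $k_p\ge\Lambda_Q^{[p]}(0)$.

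It remains to check (6). Each new point is acceptable to the current pair, by $h_{k+1}=\beta h_k$ or by (15). The entries of $\mathcal F$ are the starting pairs of earlier jumps. During stage $j$ they all have violation at least $\ell_{j+1}$, with equality only for the starting pairs of rounds of this stage.

A point with violation $\ell_{j+2}$ therefore passes every entry. So does the landing point of the opening jump, since no round has started yet. The end point of a round passes the entries with violation at least $\ell_j$ by its violation. It passes the others because its objective value is lower by at least $1/Q\ge\gamma\ell_{j+1}$. □

**Theorem 11.** *Let $v\ge v_0$, and let $R$ be any envelope. Write $\Phi=\Psi$ for Tests J and S, and $\Phi=\Lambda$ for Test F. Under (A$_1$)–(A$_4$) there is a constant $C$ such that, for small $\epsilon$,*

$$
\Phi_Q^{[p]}(0)\ \le\ N(\epsilon)\ \le\ \Phi_{CK^2E}^{[\lceil K+C\rceil]}(0) \tag{16}
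$$

*for every $Q\ge2$ and every integer $0\le p\le M\log_{1/\beta}(E/Q)-C$.*

*For each $Q$, one problem with $n=3$, $m=1$, and a coercive objective gives the lower bound for all $\epsilon$. Its run uses exact Hessians, has no rejection or restoration, and satisfies $f(x_k)\to\infty$.*

*Proof.* The upper bound follows from Lemmas 6 and 7. For the lower bound, realize the schedules of Lemmas 9 and 10 by Lemma 8. If $C$ is large, then $h_k\ge\beta^{p/M+1}/Q>16/E$ for all $k\le\Phi_Q^{[p]}(0)$. By Lemma 8(b), this implies $r_k>\epsilon$. □

In particular, every infinite run of Test S or F satisfies $\liminf(\|\hat g_k\|+h_k)=0$, with no compactness assumption. We now evaluate (16). The symbol $\asymp$ means equality up to constant factors, and $\sim$ means that the ratio tends to $1$.

**Theorem 12.** *Under (A$_1$)–(A$_4$) with $v\ge v_0$, the quantity $N=N(\epsilon)$ behaves as follows as $\epsilon\to0$.*

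| Envelope | Tests J and S | Test F |
|---|---|---|
| order $0\le a<\frac12$ | $N=E^{1/(1-a)+o(1)}$ | $N=E^{2/(1-2a)+o(1)}$ |
| order $a=\frac12$ | $N=E^{2+o(1)}$ | $\ln N\asymp K^2$ |
| order $\frac12<a<1$ | $N=E^{1/(1-a)+o(1)}$ | $\ln\ln N\sim K\ln\frac a{1-a}$ |
| order $a=1$ | $\ln N\asymp K^2$ | $\log^*N\asymp K$ |
| order $a>1$ | $\ln\ln N\sim K\ln a$ | $\log^*N\asymp K$ |
| $R(k)=\gamma_2^k$ | $\log^*N\sim K$ | $\log^{**}N\sim K$ |

*Proof.* The positive constants $\kappa$ and $C$ may change from line to line.

*Case 1* ($\Psi$ with any order $a$, and $\Lambda$ with order $a<1$). For large $Q$, we reduce both maps to an increasing sequence satisfying

$$
X_0=1,\qquad \kappa PX_p^b\le X_{p+1}\le X_p+CPX_p^b. \tag{17}
$$

For $\Psi$, take $X_p=\Psi_Q^{[p]}(0)+1$, $P=Q$, and $b=a$.

For $\Lambda$, fix $k$ and put $z_i=\Psi_Q^{[i]}(k)+1$ and $D=\lceil QR(k)\rceil\asymp Qz_0^a$. Then

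$$
z_i+\kappa Qz_i^a\le z_{i+1}\le z_i+CQz_i^a .
$$

Concavity gives $z_{i+1}^{1-a}\le z_i^{1-a}+CQ$. Hence $z_D^{1-a}\le z_0^{1-a}+CQ^2z_0^a$.

In the other direction, $w_i=z_i/(\kappa Q)^{1/(1-a)}$ satisfies $w_{i+1}\ge w_i+w_i^a$. It at least doubles while $w_i\le1$, so it reaches $1$ within $O(\ln Q)\le D/2$ steps. After that, $w_i^{1-a}$ gains at least $(1-a)w_i^a(2w_i)^{-a}\ge(1-a)/2$ per step. Hence $z_D^{1-a}\ge\kappa Q^2z_0^a$. So (17) holds with

$$
X_p=\bigl(\Lambda_Q^{[p]}(0)+1\bigr)^{1-a},\qquad P=Q^2,\qquad b=\frac a{1-a}.
$$

Let $\Sigma_p=1+b+\dots+b^{p-1}$. From (17) we get $X_p\ge(\kappa P)^{\Sigma_p}$. If $b\ge1$, we also get $X_p\le(CP)^{\Sigma_p}$. If $b<1$, summation gives $X_p\le1+CpPX_p^b$, so $X_p\le(CpP)^{1/(1-b)}$.

The upper bound in (16) has $Q=E^{1+o(1)}$ and $p=K+O(1)$. In the lower bound, take the largest admissible $p$ and choose $Q$ as follows.

- If $b<1$, take $Q=E^{1-s}$ with $s>0$ fixed and arbitrarily small. Then $\Sigma_p\to1/(1-b)$.
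- If $b=1$, take $Q=\sqrt E$. Then $p=K/2-O(1)$.
- If $b>1$, take $Q$ to be a large constant. Then $p=K-O(1)$.

These choices give the stated entries, since $(1-a)(1-b)=1-2a$ for $\Lambda$.

*Case 2* ($\Lambda$ with order $a\ge1$). Choose a constant $Q$ with $QR(k)\ge k+1$. Then $\Psi_Q(k)+1\ge2(k+1)$, so $\Lambda_Q(k)+1\ge2^{k+1}$. Hence $\Lambda_Q^{[p]}(0)+1\ge T(p)$.

For general $Q$, put $z=\max\{k+1,CQ\}$ with $C$ large. Both $\Psi_Q(k)+1$ and $D=\lceil QR(k)\rceil$ are at most $z^{a+1}$. Therefore

$$
\Lambda_Q(k)+1\le z^{(a+1)^D}\le2^{2^{2^z}} .
$$

By (16), $K-O(1)\le\log^*N\le3K+o(K)$.

*Case 3* ($R(k)=\gamma_2^k$). For the lower bounds take $Q=2$. Choose an integer $G$ with $\gamma_2^G\ge4$. For large $k$,

$$
\Psi_2(k)\ge4^{\lfloor k/G\rfloor}\ge G\,2^{\lfloor k/G\rfloor}.
$$

So each application of $\Psi_2$ exponentiates $\lfloor k/G\rfloor$, and $\Psi_2^{[p]}(0)\ge T(p-O(1))$. It follows that $\Lambda_2(k)\ge T(k)$ for large $k$, whence $\Lambda_2^{[p]}(0)\ge V(p-O(1))$.

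For the upper bounds choose an integer $B\ge4$ with $B=O(\ln Q)$ and $\Psi_Q(k)\le2^{B(k+1)}$ for all $k$. Put $z(k)=2B(k+1)$. Since $4B\le2^B$,

$$
z(\Psi_Q(k))\le4B\,2^{B(k+1)}\le2^{z(k)}.
$$

Thus $\Psi_Q^{[p]}(k)\le T(p+\log^*z(k))$. This gives $\log^*N\le K+o(K)$ for Tests J and S.

Taking $p=\lceil QR(k)\rceil\le2^{z(k)/2}$ gives $\Lambda_Q(k)\le U$, where $U=T(2^{z(k)})\ge2B\ge8$. Put $y(k)=2^{z(k)}+2$. Then

$$
y(\Lambda_Q(k))\le2^{U(U+1)+1}\le2^{2^U}=T(y(k)).
$$

Hence $\Lambda_Q^{[p]}(0)\le V(p+\log^{**}y(0))$. Since $y(0)=Q^{O(1)}$, we obtain $\log^{**}N\le K+o(K)$ for Test F. □

Finally, we consider other tests. Among trial steps satisfying $c_k+A_k^Td_k=0$, single out two kinds:

- those with $\mathrm{pred}_k^f<0$ and $h(x)\le\beta h_k$;
- those with $h(x)=h_k$ and $f_k-f(x)=\mathrm{pred}_k^f\ge h_k$.

Call a test *permissive* if it accepts every such step whenever all earlier steps of the run were of these kinds. The test may use any amount of memory. Tests J, S, and F are permissive.

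**Corollary 13.** *Under the assumptions of Theorem 12, Algorithm 2 with any permissive test obeys the lower bounds stated for Tests J and S with $M=1$. In particular, no permissive test has polynomial complexity for an envelope of order $a\ge1$.*

*Proof.* For $M=1$, every step of the schedule in Lemma 9 is of one of the two kinds. The run is therefore the same for every permissive test. □

*Remark 14.* The two memories of [5] have very different costs. If the average in (3) uses $M_f$ values, only the constant in $Q$ in Lemma 6 changes. The length $M$ of the violation window multiplies the height of the tower. The weights, $\eta$, and $\xi_0$ do not affect Theorem 12.

*Remark 15.* The lower bound for the classical filter does not rely on the squared violation. Apply Lemma 8 to the schedule of Lemma 10 with $h_k^2$ in place of $h_k$ and $\beta^2$ in place of $\beta$. The steps also solve the usual SQP subproblem in a box of radius $R(k)$. The proof of Lemma 10 then applies to the violation $\|c\|$ and the switching condition $\mathrm{pred}_k^f>0$, as used in [2]. The lower bounds in the last column follow with $E=\epsilon^{-2}$.

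*Remark 16.* The upper bounds use (A$_4$) only through (9). Suppose that one also rejects every trial point with $f(x)>f_k+1$. Lemma 5 is unaffected, and (9) holds with $R\equiv1$. The polynomial upper bounds for $a=0$ then hold even if the radius grows geometrically.

## 5. Numerical Illustration

The following values come from the formulas above, not from computer experiments. We take the parameters $\beta=0.98$, $M=3$, $\gamma_2=2$, and $\Delta_0=1$ of [5], with exact Hessians. The radius is doubled whenever an accepted tangential step reaches the boundary.

For $Q=2$, the jumps of Lemma 9 occur at the iterations

$$
0,\quad 2,\quad 10,\quad 2058,\quad 2058+2^{2059},\quad\dots
$$

The fifth jump comes after more than $10^{600}$ iterations, and the violation at its starting point is still $0.49$. Since $0.98^{2500}/2>16\cdot10^{-24}$, Lemmas 8 and 9 show that the stopping test $\|\hat g_k\|+h_k\le10^{-6}$ is not met during the first $T(7500)$ iterations.

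These runs have unbounded iterates and nearly singular reduced Hessians, so they say nothing about typical test problems. They show that coercivity and uniform regularity do not yield a polynomial bound for these tests. A slowly growing radius, or the extra comparison of Remark 16, restores one.

## References

[1] R. Fletcher and S. Leyffer, "Nonlinear programming without a penalty function," *Mathematical Programming*, vol. 91, pp. 239–269, 2002.

[2] R. Fletcher, S. Leyffer, and P. L. Toint, "On the global convergence of a filter-SQP algorithm," *SIAM Journal on Optimization*, vol. 13, pp. 44–59, 2002.

[3] R. Fletcher, N. I. M. Gould, S. Leyffer, P. L. Toint, and A. Wächter, "Global convergence of a trust-region SQP-filter algorithm for general nonlinear programming," *SIAM Journal on Optimization*, vol. 13, pp. 635–659, 2002.

[4] K. Su and D. G. Pu, "A nonmonotone filter trust region method for nonlinear constrained optimization," *Journal of Computational and Applied Mathematics*, vol. 223, pp. 230–239, 2009.

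[5] Z. Jin, "An improved nonmonotone filter trust region method for equality constrained optimization," *Abstract and Applied Analysis*, vol. 2013, 2013.

[6] N. I. M. Gould and P. L. Toint, "Nonlinear programming without a penalty function or a filter," *Mathematical Programming*, vol. 122, pp. 155–196, 2010.

[7] D. Kiessling, S. Leyffer, and C. Vanaret, "A unified funnel restoration SQP algorithm," arXiv:2409.09208.

[8] F. E. Curtis, D. P. Robinson, and M. Samadi, "Complexity analysis of a trust funnel algorithm for equality constrained optimization," arXiv:1707.00337.

[9] F. E. Curtis, M. J. O'Neill, and D. P. Robinson, "Worst-case complexity of an SQP method for nonlinear equality constrained stochastic optimization," arXiv:2112.14799.

[10] S. Bellavia, S. Gratton, B. Morini, and P. L. Toint, "An objective-function-free algorithm for general smooth constrained optimization," arXiv:2602.11770.

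[11] C. Cartis, N. I. M. Gould, and P. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM Journal on Optimization*, vol. 20, pp. 2833–2852, 2010.

[12] G. Leconte and D. Orban, "Complexity of trust-region methods with unbounded Hessian approximations for smooth and nonsmooth optimization," arXiv:2312.15151.

[13] K. McAloon, "Petri nets and large finite sets," *Theoretical Computer Science*, vol. 32, pp. 173–183, 1984.

[14] D. Figueira, S. Figueira, S. Schmitz, and P. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's Lemma," in *Proceedings of LICS 2011*, pp. 269–278, IEEE, 2011.

[15] M. J. D. Powell, "Convergence properties of a class of minimization algorithms," in *Nonlinear Programming 2*, pp. 1–27, Academic Press, New York, 1975.

[16] R. M. Chamberlain, "Some examples of cycling in variable metric methods for constrained minimization," *Mathematical Programming*, vol. 16, pp. 378–383, 1979.
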